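# Limits of Reduce-First Gibbs Sampling in Open-Universe Stochastic Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

The open-universe Gibbs sampler of Arora et al. (2010) reduces a partial world to a *core*, then regenerates the missing variables from the prior. This paper asks how much a better choice of core can achieve. We consider all samplers that decide which variables must survive before generating a candidate, force the value of at most one variable, and draw the rest from the prior. On a finite network of pairwise OR observations, each such sampler needs exponentially many candidates to mix, while parent-conditional Metropolis–Hastings mixes in quadratic time. For finite networks with at most $n$ unobserved variables per world, where a single-variable change removes at most $k$ of them, the worst-case loss in spectral gap is $(\Theta(n/k))^k$, up to a factor linear in $n$ and in the number of candidates. Finally, every finite network has a unique largest core with the invariance property used in the original correctness proof. Computing it is PSPACE-complete, even when it is known to keep either all the other unobserved variables or none.

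## 1 Introduction

Open-universe languages such as BLOG (Milch et al., 2005a) describe models in which the set of relevant variables differs from world to world. A Markov chain for such a model must discard some variables and create others as it moves, and it can do these two things in either order.

The Metropolis–Hastings sampler of Milch and Russell (2006) extends first: it changes one variable, creates whatever is now needed, and drops what went unused. The Gibbs sampler of Arora et al. (2010) reduces first: it keeps a core of variables that are certain to survive, and grows one candidate from that core for each alternative value of the selected variable. All the candidates have the same core, which leads to simple weights and a short correctness proof.

That core is read off the order of references in the model, and it can be very small. Natural improvements would be to enlarge it by program analysis, to randomize it, or to grow more candidates from it. We establish three limits on such improvements.

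1. On a simple network, no rule for choosing what to keep avoids an exponential slowdown, provided that discarded variables are regenerated from the prior. The rule may be randomized and computationally unbounded (Theorem 1).
2. Suppose worlds have at most $n$ unobserved variables, and a change of one variable removes at most $k$. A randomized rule then comes within a factor $(en/k)^k$ of Metropolis–Hastings (Proposition 3). For single-candidate samplers this is optimal up to a factor $2^{O(k)}n$ (Theorem 2).
3. Among deterministic rules that give all candidates the same core, there is a largest one, and it is PSPACE-complete to compute (Theorem 3).

Section 2 sets out contingent Bayesian networks, and Section 3 describes the two samplers and later work. Sections 4, 5 and 6 prove the three results in turn.

## 2 Contingent Bayesian Networks

We use the contingent Bayesian networks (CBNs) of Milch et al. (2005b), in the form given by Arora et al. (2010). All our networks have finitely many variables, each with a finite domain of size at least two.

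Each variable $Y$ has a decision tree $\mathcal T_Y$ whose internal nodes are predicates and whose leaves are distributions for $Y$. Every node refers to an ordered list of variables. The *parents* of $Y$ under an assignment are the variables referred to when $\mathcal T_Y$ is evaluated. We require the parent relation to be acyclic under every assignment.

Fix evidence variables $E$, their observed values, and query variables $Q$. An *instantiation* $\kappa$ assigns values to a set $\mathrm{vars}(\kappa)$ of variables, and always includes the evidence. Two instantiations are *compatible* if they agree wherever both are defined. We write $\kappa-Y$ for $\kappa$ with $Y$ removed, and $\kappa^{Y=a}$ for $\kappa$ with $Y$ set to $a$.

The *world* of a complete assignment is its restriction to $Q\cup E$ and their ancestors. Worlds are thus the minimal self-supporting instantiations. Every completion of a world $\sigma$ has world $\sigma$, so distinct worlds are incompatible. Let $V(\sigma)=\mathrm{vars}(\sigma)\setminus E$ and

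$$p(\sigma)=\prod_{Y\in\mathrm{vars}(\sigma)}p_Y(\sigma_Y\mid\sigma),$$

where $p_Y(\cdot\mid\sigma)$ is the distribution at the leaf of $\mathcal T_Y$ reached in $\sigma$. The posterior $\pi$ is proportional to $p$ on the set $\Omega$ of worlds with $p(\sigma)>0$. The *size* of the network is $n=\max_{\sigma\in\Omega}|V(\sigma)|$.

**Example 1.** *A station has $m$ pairs of radars, and an alarm $E_i$ reports whether either radar of pair $i$ has a contact. Depending on an unknown mode $X$, the alarm either polls both radars, or polls them in random order and stops at the first contact. Figure 1 gives the network.*

> $X$ and $Y_i,Z_i,R_i$ ($1\le i\le m$) are independent fair bits.
>
> $\mathcal T_{E_i}$ reads $X$ first.
> - If $X=0$, it reads $Y_i$ and $Z_i$.
> - If $X=1$, it reads $R_i$, which selects one of $Y_i,Z_i$ to be read next. The other is read only if the selected one is $0$.
>
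> In both modes, $E_i\sim\mathrm{Bernoulli}(1-\varepsilon)$ if $Y_i\vee Z_i=1$, and $E_i\sim\mathrm{Bernoulli}(\varepsilon)$ otherwise.
>
> Evidence: $E_i=1$ for all $i$. Query: $X$.

Figure 1: The CBN of Example 1, with error rate $\varepsilon$. Its size is $n=3m+1$.

The *prior extension* $\mathrm{Ext}(\kappa)$ evaluates the trees of $Q\cup E$ recursively. A needed variable takes its value from $\kappa$ if it has one there, and is otherwise drawn given its parents. The output consists of the variables that were needed. It equals a given world $\tau$ compatible with $\kappa$ with probability

$$g(\tau\mid\kappa)=\prod_{Y\in\mathrm{vars}(\tau)\setminus\mathrm{vars}(\kappa)}p_Y(\tau_Y\mid\tau).$$

Some variables of $\kappa$ may be absent from the output.

For a Markov kernel $P$ with stationary distribution $\pi$, define

$$\mathcal E(f)=\tfrac12\sum_{\sigma,\tau}\pi(\sigma)P(\sigma,\tau)\bigl(f(\sigma)-f(\tau)\bigr)^2,\qquad \mathrm{Gap}(P)=\inf_{f\text{ nonconstant}}\frac{\mathcal E(f)}{\mathrm{Var}_\pi f}.$$

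The *mixing time* is the number of steps needed to come within total variation distance $1/4$ of $\pi$ from every start. If $P$ is reversible and $P(\sigma,\sigma)\ge1/2$ for all $\sigma$, it is at most $\lceil\mathrm{Gap}(P)^{-1}\ln(4/\min_\sigma\pi(\sigma))\rceil$ (Levin & Peres, 2017, Chapter 12).

## 3 Related Work

### 3.1 Parent-Conditional Sampling

The sampler of Milch and Russell (2006), which we denote by $P_{\rm MH}$, picks $W\in V(\sigma)$ uniformly, draws $a$ from $p_W(\cdot\mid\sigma)$, and proposes $\mathrm{Ext}(\sigma^{W=a})$. It can propose $\tau\ne\sigma$ only if the two worlds disagree on exactly one shared variable $W$. In that case the proposal probability is

$$q(\sigma,\tau)=\frac{p_W(\tau_W\mid\sigma)\,g(\tau\mid\sigma^{W=\tau_W})}{|V(\sigma)|}.$$

The acceptance rule gives

$$\pi(\sigma)P_{\rm MH}(\sigma,\tau)=\min\{\pi(\sigma)q(\sigma,\tau),\ \pi(\tau)q(\tau,\sigma)\}.\tag{1}$$

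Wingate et al. (2011) reuse values in the same way for general probabilistic programs.

### 3.2 Gibbs Sampling from a Core

For $X\in V(\sigma)$, the core of Arora et al. (2010) can be described by a search. Start at $Q\cup E$. From each variable reached, follow the references made by its tree, up to and including the first reference to $X$. This search must reach $X$, since otherwise it would evaluate every tree in full and reach all of $\sigma$. Then $\mathrm{core}(\sigma,X)$ is the restriction of $\sigma$ to the variables reached, with $X$ removed.

The sampler picks $X\in V(\sigma)$ uniformly and sets $\kappa=\mathrm{core}(\sigma,X)$. For each value $a\ne\sigma_X$ it generates $\mathrm{Ext}(\kappa^{X=a})$. It then chooses among these candidates and $\sigma$ with probabilities proportional to

$$w(\tau)=\frac1{|V(\tau)|}\prod_{Y\in\mathrm{vars}(\kappa)\cup\{X\}}p_Y(\tau_Y\mid\tau).\tag{2}$$

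This is their Equation (7), up to a factor common to all candidates. They prove detailed balance and report speedups in experiments, but give no convergence rates.

### 3.3 Later Systems and Lower Bounds

The Swift compiler (Wu et al., 2016) implements both samplers. Venture (Mansinghka et al., 2014) also detaches part of a trace before regenerating it, and Böck and Cito (2026) use static analysis to make single-site updates cheaper. The closest hardness result we know is the observation of Wu et al. that finding the exact switching parents of a variable is NP-complete.

It is well known that regenerating a large, fixed set of variables from the prior can be exponentially slow. This follows, for example, from the analysis of independence samplers by Liu (1996). Pozza and Zanella (2024) show that $M$ proposals improve the gap of a reversible chain by at most a factor $M$ over the corresponding single-proposal chain. Neither result excludes a good choice of the set to be regenerated. Our bounds hold for all choices at once, including those that depend on the current values. We know of no earlier bound of this kind for partial worlds.

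## 4 Reduce-First Sampling in Contingent Bayesian Networks

We first define a class of samplers that keeps the order of operations of Section 3.2 and its use of the prior, and leaves the other choices free.

**Definition 1.** *A kernel on $\Omega$ with stationary distribution $\pi$ is a* reduce-first sampler with $M$ candidates *if its transitions can be generated as in Figure 2.*

> From the current world $\sigma$:
>
> 1. Repeat at most $M$ times:
>    - (a) Choose an instantiation $\kappa\subseteq\sigma$ to keep.
>    - (b) Optionally, choose one variable $W\in V(\sigma)\setminus\mathrm{vars}(\kappa)$ and a value $a$ for it.
>    - (c) Using fresh randomness, draw $\tau=\mathrm{Ext}(\kappa^{W=a})$, or $\tau=\mathrm{Ext}(\kappa)$ if no $W$ was chosen. Call $\tau$ *admissible* if $\kappa\subseteq\tau$.
> 2. Move to an admissible candidate in $\Omega$, or stay at $\sigma$.

Figure 2: Reduce-first sampling. Each choice may depend in any way on the model, on $\sigma$, on earlier candidates and on private randomness.

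The Gibbs sampler of Section 3.2 belongs to this class, and all of its candidates are admissible. Definition 1 also lets a sampler gamble on variables that might not survive. It does not require detailed balance or any particular weights.

Our examples in this section and the next are *balanced*: the query is a single bit $X$, and $\pi(X=0)=\pi(X=1)=1/2$. Let $\Omega_x$ be the set of worlds in $\Omega$ with $X=x$, and let $\pi_x$ be the posterior conditioned on $\Omega_x$. The *switch rate* $\rho(P)$ is the stationary probability that a step changes $X$. The stationary flows in the two directions are equal, so

$$\rho(P)=\sum_{\sigma\in\Omega_0}\pi_0(\sigma)P(\sigma,\Omega_1).$$

We have

$$\mathrm{Gap}(P)\le2\rho(P),\qquad\text{mixing time}\ \ge\frac1{4\rho(P)}.\tag{3}$$

For the first inequality, take $f=X$. For the second, start from $\pi_0\le2\pi$. The law of the chain stays below $2\pi$, so each step moves from $\Omega_0$ to $\Omega_1$ with probability at most $\rho(P)$. To mix, the chain must put mass at least $1/4$ on $\Omega_1$.

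The next proposition bounds the switch rate of every reduce-first sampler.

**Proposition 1.** *Consider a balanced network whose unobserved variables are parentless and uniform. Suppose that those occurring in $\Omega_0$ have at most $d$ values. Let $G\subseteq\Omega_1$, and suppose that*

$$\Pr\bigl[\kappa\subseteq\mathrm{Ext}(\kappa^{X=1})\in G\bigr]\le s$$

*for all $\sigma\in\Omega_0$ and $\kappa\subseteq\sigma-X$. Then every reduce-first sampler $P$ with $M$ candidates has*

$$\rho(P)\le\tfrac d2Ms+\pi_1(\Omega_1\setminus G).$$

*Proof.* Fix $\sigma\in\Omega_0$, and condition on everything that precedes one execution of step 1(c). If $\kappa$ contains $X$, the candidate is not in $G$.

Otherwise, generate $\mathrm{Ext}(\kappa)$ by drawing all variables outside $\kappa$ independently and taking the world of the result. The event $\kappa\subseteq\mathrm{Ext}(\kappa)\in G$ requires $X=1$, so it has probability at most $s/2$. Forcing $W=a$ amounts to conditioning on an event of probability at least $1/d$. Each candidate is therefore admissible and in $G$ with probability at most $ds/2$, and a union bound gives $P(\sigma,G)\le dMs/2$.

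Finally, stationarity gives $\sum_\sigma\pi_0(\sigma)P(\sigma,\Omega_1\setminus G)\le2\pi(\Omega_1\setminus G)=\pi_1(\Omega_1\setminus G)$. □

To show that $P_{\rm MH}$ is fast, we use a simple decomposition argument in the spirit of Jerrum et al. (2004). Write

$$\mathcal E_0(f)=\tfrac12\sum_{\sigma,\sigma'\in\Omega_0}\pi_0(\sigma)P(\sigma,\sigma')\bigl(f(\sigma)-f(\sigma')\bigr)^2.$$

**Proposition 2.** *Let $P$ be a reversible kernel for a balanced network, with $\mathcal E_0(f)\ge\gamma\,\mathrm{Var}_{\pi_0}f$ for all $f$. Let $\lambda$ be a distribution on $\Omega_0\times\Omega_1$ whose second marginal is $\pi_1$ and whose first marginal is at most $K\pi_0$, where $K\ge1$. If $\pi(\sigma)P(\sigma,\tau)\ge\beta\lambda(\sigma,\tau)$ on $\Omega_0\times\Omega_1$, then*

$$\mathrm{Gap}(P)\ge\min\{\beta,\ \gamma/(3K)\}.$$

*Proof.* Let $\mu$ and $v$ be the mean and variance of $f$ under $\pi_0$, and let $L=\mathbb E_\lambda(f(\sigma)-f(\tau))^2$. Then $\mathbb E_{\pi_1}(f-\mu)^2\le2L+2Kv$, and hence

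$$\mathrm{Var}_\pi f\le\mathbb E_\pi(f-\mu)^2\le L+\tfrac32Kv.$$

On the other hand, $\mathcal E(f)\ge\beta L+\tfrac12\gamma v$. □

In Example 1 the difficulty is easy to see. A sampler that discards a pair may regenerate it with no contact. A sampler that keeps a member of the pair may find that the new polling order never reaches it.

**Theorem 1.** *Consider the network of Figure 1 with $0\le\varepsilon\le1/10$.*

*(a) $\mathrm{Gap}(P_{\rm MH})\ge1/(12n)$. For fixed $\varepsilon$, the mixing time of $P_{\rm MH}$ is $O(m^2)$.*

*(b) Every reduce-first sampler $P$ with $M\ge1$ candidates has $\rho(P)\le2Me^{-m/64}$. Its mixing time is therefore at least $e^{m/64}/(8M)$.*

*(c) If $\varepsilon=0$, every such sampler has $\rho(P)\le M(3/4)^m$.*

*Proof.* Put $\eta=\varepsilon/(1-\varepsilon)\le1/9$. The likelihood of a complete assignment does not depend on $X$ or on the $R_i$. The network is thus balanced. Under the posterior on complete assignments, the pairs $(Y_i,Z_i)$ are independent, with weights $\eta,1,1,1$ on $00,01,10,11$.

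(a) Draw a complete assignment from the posterior. Let $\lambda$ be the law of the two worlds obtained by setting $X$ to $0$ and to $1$. Its marginals are $\pi_0$ and $\pi_1$. Given a world, the variables outside it follow the prior, so on the support of $\lambda$,

$$\lambda(\sigma,\tau)=\pi_0(\sigma)\,g(\tau\mid\sigma^{X=1})=\pi_1(\tau)\,g(\sigma\mid\tau^{X=0}).$$

By Equation (1), we may take $K=1$ and $\beta=1/(4n)$ in Proposition 2.

To find $\gamma$, first let $f$ be a function of one pair. Write

$$\delta_1=f(01)-f(11),\quad\delta_2=f(10)-f(11),\quad\delta_3=f(00)-f(01),\quad\delta_4=f(00)-f(10).$$

Since $f(00)-f(11)=\tfrac12\sum_j\delta_j$, its square is at most $\sum_j\delta_j^2$. Bounding the variance by the second moment about $f(11)$ gives

$$\mathrm{Var}f\le\frac{2}{3+\eta}\bigl(\delta_1^2+\delta_2^2+\eta\delta_3^2+\eta\delta_4^2\bigr).$$

Under a product measure, the variance is at most the sum of the expected conditional variances in the factors. So for any $f$ on $\Omega_0$,

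$$\mathrm{Var}_{\pi_0}f\le2\sum_{\{\sigma,\sigma'\}}\min\{\pi_0(\sigma),\pi_0(\sigma')\}\bigl(f(\sigma)-f(\sigma')\bigr)^2=4(2m+1)\,\mathcal E_0(f),$$

where the sum is over unordered pairs in $\Omega_0$ that differ in one bit. We may take $\gamma=1/(4n)$, and Proposition 2 gives the bound on the gap. The chain proposes the current value with probability $1/2$, and $\ln(1/\min_\sigma\pi(\sigma))=O(m)$ for fixed $\varepsilon$. The mixing bound follows.

(b), (c) Fix $\sigma\in\Omega_0$ and $\kappa\subseteq\sigma-X$, and generate $\tau=\mathrm{Ext}(\kappa^{X=1})$. Call pair $i$ *good* if $Y_i\vee Z_i=1$ and each member of the pair that is in $\kappa$ is also in $\tau$. These events are independent across $i$. Each has probability at most $3/4$, as one of the following cases applies.

- Neither member is kept. Then both are drawn as $0$ with probability $1/4$.
- Some member is kept, and its partner is either discarded or kept with value $1$. With probability at least $1/4$ the partner is polled first and equals $1$, and then the kept member is absent from $\tau$.
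- Both members are kept with value $0$. Then the pair is not good.

If $\varepsilon=0$, an admissible candidate in $\Omega_1$ has all its pairs good. Proposition 1 with $d=2$, $G=\Omega_1$ and $s=(3/4)^m$ proves (c).

In general, let $G$ consist of the worlds of $\Omega_1$ in which at most $m/8$ pairs equal $00$. An admissible candidate in $G$ has at least $7m/8$ good pairs. By Hoeffding's inequality we may take $s=e^{-2m(1/8)^2}=e^{-m/32}$. Under $\pi_1$ each pair equals $00$ with probability $\eta/(3+\eta)\le1/28$, so

$$\pi_1(\Omega_1\setminus G)\le e^{-2m(5/56)^2}\le e^{-m/64}.$$

Proposition 1 and Equation (3) now prove (b). □

In this network $\mathrm{core}(\sigma,X)$ contains only the evidence. When $\varepsilon=0$ and the original Gibbs sampler selects $X$ in $\Omega_0$, its candidate lies in $\Omega_1$ with probability $(3/4)^m$. By Equation (2), such a candidate is chosen with probability at least $(2m+1)/(5m+2)\ge2/5$. Thus, per candidate, *no rule improves on discarding everything by more than a factor $5/2$*.

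Gibbs-style selection is not the cause of the slowdown. For a binary variable $W$, one can extend first, drawing $\tau=\mathrm{Ext}(\sigma^{W=1-\sigma_W})$, and then use the rule of Barker (1965). This chooses $\sigma$ or $\tau$ in proportion to

$$F=\frac{\pi(\sigma)g(\tau\mid\sigma^{W=\tau_W})}{|V(\sigma)|},\qquad F'=\frac{\pi(\tau)g(\sigma\mid\tau^{W=\sigma_W})}{|V(\tau)|}.$$

It is the ordinary Gibbs update when $W$ does not affect the structure. Its stationary flow $FF'/(F+F')$ is at least half of that in Equation (1), so its gap in Example 1 is at least $1/(24n)$.

## 5 Networks with Local Changes of Structure

In Example 1, a change of mode can remove a constant fraction of the world. In many models only a few variables disappear at a time.

**Definition 2.** *A network is* $k$-local *if $|\mathrm{vars}(\sigma)\setminus\mathrm{vars}(\tau)|\le k$ whenever $\sigma,\tau\in\Omega$ and $q(\sigma,\tau)>0$.*

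In such a network, a reduce-first sampler can guess which variables will disappear.

**Proposition 3.** *Consider a $k$-local network of size $n$, with $1\le k<n$, and let*

$$B=\sum_{i=0}^k\binom{n-1}i\le\Bigl(\frac{e(n-1)}k\Bigr)^k.$$

*There is a reversible reduce-first sampler $P$ with one candidate such that $P(\sigma,\tau)=P_{\rm MH}(\sigma,\tau)/B$ for all $\sigma\ne\tau$. In particular, $\mathrm{Gap}(P)=\mathrm{Gap}(P_{\rm MH})/B$.*

*Proof.* Choose $W$ and $a$ as $P_{\rm MH}$ does. Choose each set $D\subseteq V(\sigma)\setminus\{W\}$ of size at most $k$ with probability $1/B$, and stay at $\sigma$ with the remaining probability. Let $\kappa$ be $\sigma$ without $D\cup\{W\}$, and draw $\tau=\mathrm{Ext}(\kappa^{W=a})$. If $\mathrm{vars}(\sigma)\setminus\mathrm{vars}(\tau)=D$, then $\tau$ is admissible, and we apply the acceptance rule of $P_{\rm MH}$. Otherwise we stay at $\sigma$.

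Any move made in this way is a possible move of $P_{\rm MH}$. Conversely, each possible move $\sigma\to\tau$ of $P_{\rm MH}$ determines $W$, $a$ and $D$. For these choices $g(\tau\mid\kappa^{W=a})=g(\tau\mid\sigma^{W=a})$, so the two transition probabilities differ only by the factor $1/B$. □

This guess ignores the values in $\sigma$, and it makes no attempt to hedge by discarding a larger set. Even so, it is close to optimal in the worst case. In the network of Figure 3, discarding $t$ steps of a walk multiplies the chance of covering the missing step by $t$. But a planar walk of $t-1$ steps ends at a prescribed point with probability at most $1/t$, which cancels the gain.

> Parameters: $k\ge1$, an odd $b\ge3$, and $\theta=\bigl(\frac{b+1}{2b}\bigr)^2\in(\frac14,1)$.
>
> $X$ is a fair bit. For $1\le j\le k$ and $1\le i\le b$, the step $Y_{j,i}$ is uniform on $\{-1,1\}^2$, and $R_j$ is uniform on $\{1,\dots,b\}$. All these are independent.
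>
> $\mathcal T_{E_j}$ reads $X$ first.
> - If $X=0$, it reads every $Y_{j,i}$. Then $E_j=1$ with probability $\theta$ if $\sum_iY_{j,i}\in\{-1,1\}^2$, and with probability $0$ otherwise.
> - If $X=1$, it reads $R_j$ and every $Y_{j,i}$ with $i\ne R_j$. Then $E_j=1$ exactly when $\sum_{i\ne R_j}Y_{j,i}=(0,0)$.
>
> Evidence: $E_j=1$ for all $j$. Query: $X$.

Figure 3: A CBN of $k$ planar walks. When $X=1$, one step of each walk does not exist.

**Theorem 2.** *The network of Figure 3 is balanced and $k$-local, and has size $n=kb+1$. For every reduce-first sampler $P$ with $M$ candidates,*

$$\rho(P)\le2Mb^{-k},\qquad\text{whereas}\qquad\mathrm{Gap}(P_{\rm MH})\ge\frac{4^{-k}}{12n}.$$

*Consequently,*

$$\mathrm{Gap}(P)\le48Mn\Bigl(\frac{4k}{n-1}\Bigr)^k\mathrm{Gap}(P_{\rm MH}).$$

*Proof.* Every world has $kb+1$ unobserved variables. A change of $X$ removes $k$ of them, a change of $R_j$ removes one, and a change of a step removes none.

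Let $a_t=2^{-t}\binom t{\lfloor t/2\rfloor}$ be the largest point probability of a sum of $t$ fair signs. Then $a_0=1$ and $a_{2r-1}=a_{2r}=\prod_{i=1}^r\frac{2i-1}{2i}$. Since $\bigl(\frac{2i-1}{2i}\bigr)^2\le\frac{2i-1}{2i+1}$, we have

$$a_t^2\le\frac1{t+1}.\tag{4}$$

A sum of $b$ signs lies in $\{-1,1\}$ with probability $2a_b=\frac{2b}{b+1}a_{b-1}$. By the choice of $\theta$, the evidence has probability $\zeta=a_{b-1}^{2k}$ given either value of $X$. So the network is balanced, and

$$\pi_0(\sigma)=\theta^k4^{-kb}/\zeta,\qquad\pi_1(\tau)=b^{-k}4^{-k(b-1)}/\zeta.$$

*Reduce-first samplers.* Fix $\sigma\in\Omega_0$ and $\kappa\subseteq\sigma-X$. Suppose that $\kappa$ omits $t$ steps of walk $j$. For $\mathrm{Ext}(\kappa^{X=1})$ to contain $\kappa$, the index $R_j$ must point to one of these steps. This has probability $t/b$, and is impossible if $t=0$. For the candidate to lie in $\Omega_1$, the other $t-1$ omitted steps must then have a prescribed sum in both coordinates. By Equation (4), both requirements hold with probability at most

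$$\frac tb\,a_{t-1}^2\le\frac1b.$$

The walks are independent. Proposition 1 with $d=4$, $G=\Omega_1$ and $s=b^{-k}$ gives $\rho(P)\le2Mb^{-k}$.

*Metropolis–Hastings.* Draw $\tau$ from $\pi_1$. Form $\sigma$ by drawing the $k$ missing steps from the prior, dropping the $R_j$, and setting $X=0$. Then $\sigma\in\Omega_0$. On its support, the resulting law is

$$\lambda(\sigma,\tau)=4^{-k}\pi_1(\tau)=\theta^{-k}b^{-k}\pi_0(\sigma).$$

Each $\sigma$ is paired with at most $b^k$ worlds $\tau$, so we may take $K=\theta^{-k}$. The two terms in Equation (1) are $\theta^k\lambda(\sigma,\tau)/(4n)$ and $\lambda(\sigma,\tau)/(4n)$, so we may take $\beta=\theta^k/(4n)$.

Write $b=2h+1$. Let $\Gamma$ be the graph on sign vectors of length $b$ with sum $\pm1$, two vectors being adjacent when they differ in one sign. It is bipartite and $(h+1)$-regular. On each side, the square of its adjacency matrix is $(h+1)I$ plus the adjacency matrix of the Johnson graph $J(2h+1,h)$. The latter has eigenvalues $(h-i)(h+1-i)-i$ for $0\le i\le h$, the largest being simple (Brouwer & Haemers, 2012). Hence $\Gamma$ has eigenvalues $\pm1,\dots,\pm(h+1)$, and its Laplacian has spectral gap $1$.

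The distribution $\pi_0$ is uniform on the Cartesian product of $2k$ copies of $\Gamma$, whose Laplacian also has gap $1$. The kernel $P_{\rm MH}$ crosses each edge of this product with probability $1/(4n)$. We may therefore take $\gamma=1/(4n)$, and Proposition 2 gives $\mathrm{Gap}(P_{\rm MH})\ge\theta^k/(12n)\ge4^{-k}/(12n)$. The last claim follows from Equation (3). □

For $n=kb+1$, the worst-case loss in gap of the best single-candidate sampler thus lies between

$$\frac{(b/4)^k}{48n}\qquad\text{and}\qquad(eb)^k.$$

The factor $n$ disappears if we compare updates of $X$ alone. A Metropolis–Hastings update of $X$ in Figure 3 has switch rate $\theta^k/2$. The best single-candidate reduce-first update has a switch rate smaller by a factor between $(b/4)^k/4$ and $(eb)^k$.

## 6 The Largest Core

We now turn to improvements that leave the algorithm of Section 3.2 intact and replace only its core. Its correctness rests on the fact that every candidate has the same core (Arora et al., 2010, Proposition 3). We take this property as a definition. As in that proposition, it applies to all worlds, including those of probability zero.

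**Definition 3.** *A* core rule *for an unobserved variable $X$ assigns an instantiation $C(\sigma)\subseteq\sigma-X$ to each world $\sigma$ containing $X$, such that every world $\tau$ compatible with $C(\sigma)$ contains $X$ and has $C(\tau)=C(\sigma)$.*

The map $\mathrm{core}(\cdot,X)$ is a core rule. Its search consults only values that it returns, so it runs identically on every completion of its output.

Any core rule gives a reversible sampler with the weights of Equation (2). Indeed, let $(\sigma_c)_{c\in\mathrm{dom}(X)}$ be candidates with common core $\kappa$. We have $p(\sigma_c)/|V(\sigma_c)|=w(\sigma_c)g(\sigma_c\mid\kappa^{X=c})$. The stationary probability of starting at $\sigma_a$, selecting $X$, generating the other candidates and moving to $\sigma_{a'}$ is therefore proportional to

$$\frac{w(\sigma_a)w(\sigma_{a'})}{\sum_cw(\sigma_c)}\prod_cg(\sigma_c\mid\kappa^{X=c}),$$

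which is symmetric in $a$ and $a'$.

Core rules do not share the guarantee of Proposition 3.

**Proposition 4.** *For each $n\ge3$ there is a $1$-local network of size $n$ on which the Gibbs sampler has gap at most $2^{3-n}$ for every choice of core rules, while the sampler of Proposition 3 has gap at least $1/(8n^2)$.*

*Proof.* Let $b=n-1$. Let $X,Y_1,\dots,Y_b$ be fair bits and let $R$ be uniform on $\{1,\dots,b\}$, all independent. The tree of $E_i$ reads $X$, and reads $R$ if $X=1$. If $X=1$ and $R=i$, then $E_i$ is a fair bit. Otherwise the tree reads $Y_i$ and sets $E_i=Y_i$. Observe $E_i=1$ for all $i$, and query $X$.

This network is balanced and $1$-local. The set $\Omega_0$ has one world $\sigma$, and $\Omega_1$ has worlds $\tau_1,\dots,\tau_b$, where $\tau_i$ omits $Y_i$. The flow in Equation (1) between $\sigma$ and $\tau_i$ is $1/(8nb)$. Proposition 2, in which $\gamma$ is now arbitrary, gives $\mathrm{Gap}(P_{\rm MH})\ge1/(8n)$. Proposition 3 applies with $B=n$.

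Whichever variable is selected at $\sigma$, a core that omits $X$ is compatible with every $\tau_i$, and so contains no $Y_i$. As in the proof of Proposition 1, the single candidate then lies in $\Omega_1$ with probability at most $2^{1-b}$. A core that contains $X$ cannot produce a switch. Equation (3) bounds the gap by $2^{2-b}$. □

To find the largest core, we identify an instantiation $\kappa$ with its *subcube* $[\kappa]$ of complete assignments. The *join* of two intersecting subcubes is the smallest subcube containing both. A *seed* is a subcube $[\sigma-X]$, where $\sigma$ is a world containing $X$. A subcube is *generated* if it is a seed or the join of two intersecting generated subcubes. A similar merging process is used to study bootstrap percolation (Balogh & Bollobás, 2006).

**Proposition 5.** *For each unobserved $X$ there is a core rule $C^*$ such that $C(\sigma)\subseteq C^*(\sigma)$ for every core rule $C$ and every world $\sigma$ containing $X$. The subcube $[C^*(\sigma)]$ is the largest generated subcube containing $[\sigma]$.*

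*Proof.* Let $C$ be a core rule. If two of its cells $[C(\sigma)]$ and $[C(\sigma')]$ share a complete assignment, the world of that assignment is compatible with both cores, so the cells are equal. Each seed lies in a cell. By induction, every generated subcube lies in a cell.

The maximal generated subcubes are pairwise disjoint, since two that intersect could be joined. Define $[C^*(\sigma)]$ to be the one containing $[\sigma-X]$. By the first paragraph, $C(\sigma)\subseteq C^*(\sigma)$ for every core rule $C$.

It remains to check that $C^*$ is a core rule. A world $\tau$ compatible with $C^*(\sigma)$ is compatible with $\mathrm{core}(\sigma,X)$, and so contains $X$. Its seed meets $[C^*(\sigma)]$, and by maximality lies inside it. Hence $C^*(\tau)=C^*(\sigma)$. □

For the next result, a network is given by its domains and decision trees, with predicates written as Boolean circuits.

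**Theorem 3.** *Given a finite CBN with evidence and queries, a world $\sigma$, and variables $X,Y\in V(\sigma)$, it is PSPACE-complete to decide whether $Y$ belongs to the largest core $C^*(\sigma)$ for $X$. It remains PSPACE-hard under all of the following restrictions:*

- *all variables are binary, and all probabilities are positive;*
- *there is one evidence variable, and no other variable has parents;*
- *every world omits at most one variable of the network;*
- *$C^*(\sigma)$ is either all of $\sigma-X$ or the evidence alone.*

*Proof.* By Proposition 5, $Y$ is outside $C^*(\sigma)$ exactly when some generated subcube containing $[\sigma]$ leaves $Y$ free. A subcube is generated exactly when it is a seed or the join of two intersecting, generated, *proper* subcubes of itself. Seeds can be recognized in polynomial time. Trying all pairs recursively gives a recursion whose depth is at most the number of variables. The problem is therefore in PSPACE.

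For hardness we reduce from the truth of a quantified Boolean formula

$$\Phi=\mathsf Q_rx_r\cdots\mathsf Q_1x_1\,\varphi(x_1,\dots,x_r),$$

which is PSPACE-complete (Stockmeyer & Meyer, 1973). Adding a dummy variable if necessary, assume $\mathsf Q_r=\forall$. We first construct edges of a cube whose joins evaluate $\Phi$, and then realize them as seeds.

*The cube.* Its coordinates are $y=(z,c_1,\dots,c_r)$, with $N$ bits in all. Here $z$ is one bit. If $\mathsf Q_\ell=\exists$, the block $c_\ell$ is one bit, giving the value of $x_\ell$. If $\mathsf Q_\ell=\forall$, it has four bits: $1100$ encodes $x_\ell=0$, $0011$ encodes $x_\ell=1$, and the other values are invalid.

Let $H_\ell$ be the cube of prefixes $(z,c_1,\dots,c_\ell)$. Call a suffix $s=(c_{\ell+1},\dots,c_r)$ *true* if its blocks are valid and $\mathsf Q_\ell x_\ell\cdots\mathsf Q_1x_1\varphi$ holds for the values they encode. Otherwise call it *false*. The empty suffix is true exactly when $\Phi$ is.

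Each $H_\ell$ has two *terminals* $u_\ell,v_\ell$, starting from $u_0=0$ and $v_0=1$. The edges of level $0$ are $(\ast,s)$ for the true suffixes $s=(c_1,\dots,c_r)$, where $\ast$ marks the free bit. For $\ell\ge1$, write $u=u_{\ell-1}$ and $v=v_{\ell-1}$. The edges of level $\ell$, for *every* suffix $s$, and the new terminals are:

| $\mathsf Q_\ell$ | Edges of level $\ell$ | $u_\ell$ | $v_\ell$ |
|---|---|---|---|
| $\exists$ | $(u,\ast,s)$ | $(v,0)$ | $(v,1)$ |
| $\forall$ | $(u,{\ast}100,s)$, $(v,1{\ast}00,s)$, $(u,00{\ast}1,s)$, $(v,001{\ast},s)$ | $(u,1111)$ | $(v,1111)$ |

*Claim.* For each $\ell$ and each suffix $s=(c_{\ell+1},\dots,c_r)$:

- (T) If $s$ is true, then $H_\ell\times\{s\}$ can be obtained from edges by repeated joins.
- (F) If $s$ is false, then $H_\ell\times\{s\}$ has a partition into subcubes in which $(u_\ell,s)$ and $(v_\ell,s)$ are singleton cells, and each edge of level at most $\ell$ with suffix $s$ lies within one cell.

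For $\ell=0$, the cube is an edge if $s$ is true, and splits into two singletons if $s$ is false. For $\ell\ge1$, call $H_{\ell-1}\times\{(c,s)\}$ *copy $c$*, and call it true or false according to the suffix $(c,s)$. We omit $s$ from the notation.

Suppose $\mathsf Q_\ell=\exists$. If $s$ is true, one of the two copies is true and can be obtained by induction. Its join with $(u,\ast)$ is $H_\ell$. If $s$ is false, both copies are false. Take their partitions and merge the singletons $(u,0)$ and $(u,1)$. The new terminals remain singletons.

Suppose $\mathsf Q_\ell=\forall$, and put

$$A_0=H_{\ell-1}\times\{{\ast}{\ast}00\},\qquad A_1=H_{\ell-1}\times\{00{\ast}{\ast}\}.$$

Only copies $1100$ and $0011$ can be true, and $s$ is true exactly when both are. There are three cases.

- *Both are true.* Joining copy $1100$ with the first two edges in the table gives $A_0$. Joining copy $0011$ with the last two gives $A_1$. These subcubes meet in copy $0000$, and their join is $H_\ell$.
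- *Neither is true.* Take the partitions of all sixteen copies. The four edges of level $\ell$ are disjoint and their endpoints are singletons, so we can make each edge a cell.
- *Exactly one is true.* By symmetry, let it be copy $1100$. Make $A_0$ a cell. It contains the first two edges, and all lower-level edges of its four copies. The other twelve copies are false, so take their partitions. The endpoints of the last two edges are singletons in copies $0001$, $0010$ and $0011$, which lie outside $A_0$. Make each of these edges a cell.

In the last two cases the partition of copy $1111$ is unchanged, so the new terminals are singletons. This proves the claim.

*The network.* Let $X$ and the bits of $y$ be independent fair bits. The query is $X$. The evidence is $E_1=1$, and the tree of $E_1$ reads $X$ first.

If $X=0$, the tree tests whether $(c_1,\dots,c_r)$ is true, which takes a circuit of polynomial size. It reads $z$ only if the test fails. Its leaves thus give the edges of level $0$ and single points.

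If $X=1$, the tree reads $z$, and then processes the blocks in order for as long as the prefix is a terminal. At level $\ell$ it determines whether the point lies on an edge of that level, without reading the edge's free bit:

- For $\exists$, this is determined by whether the prefix is $u$.
- For $\forall$ with prefix $u$, it reads bits 2 and 4 of $c_\ell$. If they are $1,0$ it reads bit 3, and if they are $0,1$ it reads bit 1.
- For $\forall$ with prefix $v$, it reads bits 1 and 3. If they are $1,0$ it reads bit 4, and if they are $0,1$ it reads bit 2.

If it finds an edge, the tree ends in a leaf that refers to every bit except the free one. Otherwise it reads the rest of $c_\ell$. It continues if $\ell<r$ and the new prefix is a terminal, and otherwise ends in a leaf that refers to every bit. Each terminal extends a terminal of the previous level, so every edge of positive level is found. Only two branches continue at each level, so this part of the tree has $O(r)$ nodes.

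Give each leaf any probability in $(0,1)$. Every world omits at most one variable. The seeds are the sets $\{0,1\}\times S$, where $S$ ranges over all the edges and some single points. The point $u_r$ has an invalid last block and all its prefixes are terminals, so it lies on no edge. Let $\sigma$ be the world with $X=0$ and $y=u_r$.

If $\Phi$ is true, (T) shows that the whole space is generated, so $C^*(\sigma)$ is the evidence alone. If $\Phi$ is false, multiply each cell of the partition in (F) by $\{0,1\}$. Every seed lies in one of the resulting cells, and hence so does every generated subcube. Since $u_r$ is a singleton, $C^*(\sigma)=\sigma-X$. Thus $z$ belongs to $C^*(\sigma)$ exactly when $\Phi$ is false. PSPACE is closed under complement, which completes the proof. □

Unless P = PSPACE, then, any polynomial-time procedure that computes core rules for all finite CBNs must sometimes keep nothing but the evidence where it could have kept all of $\sigma-X$.

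The distinction can also determine whether the sampler moves. In the construction above, add a test for $y=u_r$ on the branch where $X=0$ and $z$ is read. Let $E_1=1$ have probability $1/2$ when $y=u_r$, and $4^{-N}$ at all other leaves. The two worlds with $y=u_r$ then carry posterior mass at least $1-2^{1-N}$. If $\Phi$ is false, an update of $X$ with $C^*$ moves between them with probability $1/2$. If $\Phi$ is true, every core rule regenerates $y$. The candidate has $y=u_r$ with probability $2^{-N}$, and otherwise has relative weight at most $4^{1-N}$. An update of $X$ then leaves either world with probability at most $2^{1-N}$.

## 7 Conclusions

A better core cannot make reduce-first Gibbs sampling competitive with parent-conditional Metropolis–Hastings on all models. The unavoidable loss can be exponential, and in the worst $k$-local networks it is $(\Theta(n/k))^k$ up to a factor $O(Mn)$. The largest invariant core exists in every finite network, but it is PSPACE-complete to compute.

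These are worst-case statements, and they are consistent with the correctness proof and the experiments of Arora et al. (2010). We do not claim that the largest core is always the fastest, since discarding an unsuitable value can help. The bounds also do not cover data-driven proposals, sequential resampling within a candidate, or rewriting of the model. An engine that relies on the prior can avoid them by including moves that extend the world before reducing it.
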